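\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\quant}{\mathsf{Q}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\dtv}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{The Price of Adaptivity in\\ Conformal Prediction Beyond Exchangeability}
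\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonexchangeable conformal prediction loses at most $\eps$ in coverage when swapping the test point with any one training point moves the data distribution by at most $\eps$ in total variation. This guarantee needs weights that are fixed in advance, whereas in practice we would like the data to decide how much of the past to use. This paper determines what such adaptation costs. For symmetric algorithms and any finite family of weights, the worst-case noncoverage after selection is the value of an explicit linear program, up to an error that vanishes when the effective sample size is large relative to the logarithm of the size of the family. For sliding windows with lengths between $\ell$ and $L$, where $\log n\ll\ell\ll L\ll n$, the limiting noncoverage $\beta$ at nominal level $\alpha$ solves $\beta\log(\beta/\alpha)=\eps\log(L/\ell)$ until it reaches one. Coverage can therefore vanish even as $\eps\to0$. We then prove a lower bound for all methods, conformal or not. If a method recovers from changepoints, with high probability, within a constant factor of the oracle rate, then its worst-case coverage gap is at least of order $\eps\log(1/\eps)$, for small $\eps\ge 8n^{-1/4}$. A simple method attains this order without knowing $\eps$, and the two bounds agree in their leading constant when the factor grows slowly.
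\end{abstract}

\section{Introduction}

When data arrive over time and their distribution may change, anyone building a prediction interval has to decide how far back to look. A long memory gives a stable estimate of the residual quantile, but it includes data that may no longer be relevant. A short memory has the opposite problem.

As an example, suppose we have a pre-fitted model $\muh$ and a time-ordered holdout set $(X_1,Y_1),\dots,(X_n,Y_n)$. The nonexchangeable conformal method of \citet{BCRT} takes a weighted quantile of the residuals $|Y_i-\muh(X_i)|$, with weights such as $w_i=\rho^{n+1-i}$, and has a coverage guarantee for every joint distribution of the data. The guarantee assumes that $\rho$ was chosen before the data were seen. An analyst who notices that the residuals became smaller a month ago will want to choose $\rho$ afterwards. Data-dependent weights are among the questions that \citet{BCRT} leave open. In this paper we ask how much of their guarantee can be kept.

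\subsection{Beyond fixed weights}

Write $Z_i=(X_i,Y_i)$ and $Z=(Z_1,\dots,Z_{n+1})$, where $Z_{n+1}$ is the test point. For any vector $z$ of length $n+1$, let $z^i$ be that vector with entries $i$ and $n+1$ exchanged. The coverage gap of a prediction set $\Ch_n$ is
\[
\textnormal{Coverage gap}=\PP{Y_{n+1}\notin\Ch_n(X_{n+1})}-\alpha .
\]
For fixed weights, normalized as $\tw_1+\dots+\tw_{n+1}=1$, \citet{BCRT} prove that
\begin{equation}\label{eqn:fixed}
\textnormal{Coverage gap}\le\sum_{i=1}^n\tw_i\cdot\dtv(Z,Z^i).
\end{equation}
If all of the \emph{swap distances} $\dtv(Z,Z^i)$ are at most $\eps$, then so is the gap. We might hope to strengthen this result in two ways.
\begin{itemize}
\item The weights might be selected from a family after seeing the data. For a small family with a large effective sample size, selection is nearly harmless under exchangeability, so we might expect the gap to remain close to $\eps$.
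\item Failing that, some other method might adapt to changes in the distribution and still have a gap of order $\eps$.
\end{itemize}
Neither is possible, and in both cases we find the size of the loss.

\subsection{Our contributions}

Our first result (Theorem~\ref{thm:LP}) treats symmetric algorithms, any finite family $\Wcal$ of weights, and any bounds $d_1,\dots,d_n$ on the swap distances. Up to an explicit error, which is small when the effective sample size is large relative to $\log|\Wcal|$, the worst-case noncoverage after selection is the value of a linear program. For sufficiently small $d_i$, this value is
\begin{equation}\label{eqn:envelope}
\alpha+\sum_{i=1}^n\Big(\max_{w\in\Wcal}\tw_i\Big)\cdot d_i .
\end{equation}
The maximum is inside the sum, so each data point is charged at the largest weight it could have received. We solve the program asymptotically for windows and geometric weights with a tuned bandwidth (Proposition~\ref{prop:kernel}). If the bandwidth ranges over a power of $n$, swap distances of order $1/\log n$ can send the coverage to zero.

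Our second result (Theorem~\ref{thm:windows}) is a finite-sample guarantee for nested windows, again for symmetric algorithms. The noncoverage exceeds its value under exchangeability by at most the sum in~\eqref{eqn:envelope}, with no error term and no condition on the window lengths. It applies to every rule for choosing nondecreasing weights.

Our third result (Theorem~\ref{thm:minimax}) concerns all prediction methods. Call a method $\kappa$-adaptive if, $m$ steps after a changepoint, its prediction set is with high probability no larger than the oracle interval with noncoverage $\alpha-\sqrt{\kappa\log(n)/m}$. For fixed $\alpha\le1/2$, $32\le\kappa\le n^{1/4}$, and $8n^{-1/4}\le\eps\le\alpha/6$, we show that
\begin{equation}\label{eqn:rate}
\inf_{\kappa\textnormal{-adaptive methods}}\ \ \sup_{\max_i\dtv(Z,Z^i)\le\eps}\textnormal{Coverage gap}\ \asymp\ \eps\left(1+\frac{\log(1/\eps)}{\log\kappa}\right).
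\end{equation}
If also $\kappa\to\infty$ and $\log\kappa=o(\log(1/\eps))$, the left side is $(2+o(1))\,\eps\log(1/\eps)/\log\kappa$. In this range, a method can keep a gap of order $\eps$ only by giving up a power of $1/\eps$ in effective sample size after a changepoint.

\section{Background and related work}

\paragraph{Nonexchangeable conformal prediction.}
Given $w\in[0,1]^n$, set $w_{n+1}=1$ and $\tw_i=w_i/\sum_{j=1}^{n+1}w_j$. Except in Section~\ref{sec:nonsym}, the fitting algorithm is deterministic and symmetric in the data points. For a candidate response $y$, we fit a model to $Z_1,\dots,Z_n,(X_{n+1},y)$ and let $R^y_1,\dots,R^y_{n+1}$ be its absolute residuals. The prediction set of \citet{BCRT}, written with a p-value in place of a weighted quantile, is
\[
\Ch^w_n(X_{n+1})=\{y:p_w(y)>\alpha\},\qquad
p_w(y)=\sum_{i=1}^{n+1}\tw_i\One{R^y_i\ge R^y_{n+1}}.
\]
Taking $w_i\equiv1$ gives full conformal prediction \citep{VGS}. Split conformal is the case where the algorithm always returns the same model $\muh$. We write $R=R(Z)$ for the residual vector at $y=Y_{n+1}$. By symmetry $R(Z^i)=R^i$, and so $\dtv(R,R^i)\le\dtv(Z,Z^i)$.

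\begin{theorem}[{\citealp[Theorem 2]{BCRT}}]\label{thm:background}
For fixed $w\in[0,1]^n$ and any distribution of $Z$,
\[
\PP{Y_{n+1}\notin\Ch^w_n(X_{n+1})}\le\alpha+\sum_{i=1}^n\tw_i\cdot\dtv(R,R^i).
\]
\end{theorem}

\paragraph{Data-dependent choices.}
\citet[Section 4.5]{BCRT} observe that their bound extends to random weights if the swap distances are computed conditionally on the weights, and \citet{BT} develop conditioning on partial information into a general framework. The conditional distances depend on the selection rule and can be positive for i.i.d.\ data. Our bounds use only the unconditional distances. \citet{YK} study selection of the shortest conformal set among several models for i.i.d.\ data. \citet{HAJD}, building on \citet{ZJ}, preserve validity by randomizing the selection. We allow arbitrary selection rules and use randomized selection only inside a proof.

\paragraph{Adapting to drift.}
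The closest work to our third result is that of \citet{HHW}. They select a calibration window from the data and show, for independent observations, that its training-conditional coverage error matches the bound for the best window up to a logarithmic factor. Our definition of adaptivity is modeled on their changepoint guarantee. \citet{LRC} give minimax bounds on cumulative training-conditional error under changepoints and drift, and \citet{GC} control long-run average coverage. \citet{BP} bound the gap of standard split conformal prediction under temporal dependence. These works do not ask whether adaptation is compatible with~\eqref{eqn:fixed}, and we know of no earlier lower bound for that question.

\paragraph{Tools.}
The proof of Theorem~\ref{thm:LP} uses the exponential mechanism \citep{MT} with a score of inverse-sensitivity type \citep{AD}. The idea of analyzing an arbitrary choice through a stable substitute comes from adaptive data analysis \citep{BNSSSU}. The proof of Theorem~\ref{thm:windows} uses Stein's method for birth--death chains \citep{BX}. The method in Section~\ref{sec:guard} is a variant of the rules of \citet{Lepski} and \citet{GN}. At each single scale, our lower bound uses the change of measure behind the constrained risk inequality of \citet{BL}.

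\section{Conformal prediction with data-dependent weights}

\subsection{Selecting from a family of weights}

Let $\Wcal\subset[0,1]^n$ be finite. However we select $w\in\Wcal$, even separately for each candidate $y$, the resulting set contains
\[
\Ch^{\Wcal}_n(X_{n+1})=\bigcap_{w\in\Wcal}\Ch^w_n(X_{n+1}).
\]
A coverage guarantee for this set therefore holds for every selection rule. For split conformal, $\Ch_n^\Wcal$ is itself the output of a natural rule: report the shortest interval. This rule uses only the holdout residuals.

\subsection{Nested windows}\label{sec:windows}

We call $n+1-i$ the \emph{age} of data point $i$. The window of length $m$ gives weight one to ages $1,\dots,m$ and weight zero to older points. Denote its p-value by $p_m(y)$. For a nonempty set of lengths $\Mcal\subseteq[n]$ and levels $\alpha_m$, define
\begin{equation}\label{eqn:windows}
\Ch_n(X_{n+1})=\{y:p_m(y)>\alpha_m\textnormal{ for all }m\in\Mcal\}.
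\end{equation}
If $w_1\le\dots\le w_n$, then $p_w$ is a convex combination of $p_1,\dots,p_n$ and the constant $1$. With $\Mcal=[n]$ and $\alpha_m\equiv\alpha$, the set~\eqref{eqn:windows} is thus contained in $\Ch^w_n(X_{n+1})$ for all nondecreasing weights at once.

\subsection{Guarded windows}\label{sec:guard}

The shortest-interval rule will use a long window even when the most recent data contradict it. The following rule does not. Fix $\kappa\ge32$ and let
\[
g=\lfloor\kappa/16\rfloor,\qquad \Gcal=\{1,g,g^2,\dots\}\cap[n],\qquad \gamma_m=2\sqrt{\log(n)/m}.
\]
The \emph{guarded window method} excludes $y$ if and only if, for some $m\in\Gcal$,
\begin{equation}\label{eqn:guard}
p_m(y)\le\alpha-\gamma_m\quad\textnormal{and}\quad p_{m'}(y)\le\alpha+\gamma_{m'}\textnormal{ for all }m'\in\Gcal\textnormal{ with }m'<m.
\end{equation}

\section{Theory}

\subsection{The worst-case coverage after selection}

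For $\alpha\in(0,1)$ and $d\in[0,1]^n$, define
\[
\Err(\Wcal,d)=\sup\ \PP{Y_{n+1}\notin\Ch^\Wcal_n(X_{n+1})},
\]
where the supremum is over all symmetric algorithms and all distributions of $Z$ with $\dtv(R,R^i)\le d_i$ for every $i$. Next, let $V(\Wcal,d)$ be the supremum of $\EE{b_{n+1}}$ over random pairs $(w,b)\in\Wcal\times[0,1]^{n+1}$ that satisfy
\begin{equation}\label{eqn:LP}
\sum_{j=1}^{n+1}\tw_jb_j\le\alpha,\qquad b_i\le b_{n+1},\qquad \EE{b_{n+1}-b_i}\le d_i\qquad(i\in[n]),
\end{equation}
with the first two conditions holding almost surely. We can think of $b_i$ as the chance that residual $i$ exceeds the reported quantile, given that $w$ is selected. Replacing $b$ by $\EE{b\mid w}$ preserves~\eqref{eqn:LP}. Hence $V$ is the value of a finite linear program in the variables $\PP{w=v}$ and $\EE{b_i\One{w=v}}$, for $v\in\Wcal$.

\begin{theorem}[Worst-case coverage after selection]\label{thm:LP}
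Suppose that $\omega=\max_{w\in\Wcal}\tw_{n+1}\le1/3$, and let $\Delta=\sqrt{\omega\log(|\Wcal|/\omega)/\alpha}$. Then for every $d\in[0,1]^n$,
\[
(1-3\Delta)\cdot V(\Wcal,d)\ \le\ \Err(\Wcal,d)\ \le\ e^{4\Delta}\cdot V(\Wcal,d)+\omega .
\]
The lower bound holds already for split conformal, with $\dtv(Z,Z^i)\le d_i$ for all $i$.
\end{theorem}

Here $1/\omega$ is the smallest total weight in the family, and it serves as the effective sample size. For small distances, the program has a closed form.

\begin{proposition}\label{prop:envelope}
Let $w_i^*=\max_{w\in\Wcal}\tw_i$. Then $V(\Wcal,d)\le\alpha+\sum_{i=1}^nw_i^*d_i$, with equality if $\max_id_i\le\min\{\alpha,1-\alpha\}/|\Wcal|$.
\end{proposition}

Thus selection multiplies a small common distance $\eps$ by $\sum_iw_i^*$. Apart from the test point's term, this is the normalizing sum of \citet{Shtarkov} for the family of distributions $\tw$.

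\subsection{A finite-sample bound for nested windows}

For windows we can remove the error terms. Let $\alpha_{\rm ex}$ be the noncoverage probability of~\eqref{eqn:windows} when the entries of $R$ are i.i.d.\ uniform on $[0,1]$. This number depends only on $\Mcal$ and the levels.

\begin{theorem}[Nested windows]\label{thm:windows}
Let $w^*_i=\max\{1/(m+1):m\in\Mcal,\ m\ge n+1-i\}$, with $w_i^*=0$ if there is no such $m$. For any symmetric algorithm and any distribution of $Z$, the set~\eqref{eqn:windows} satisfies
\[
\PP{Y_{n+1}\notin\Ch_n(X_{n+1})}\le\alpha_{\rm ex}+\sum_{i=1}^nw_i^*\cdot\dtv(R,R^i).
\]
If the residuals are almost surely distinct, the probability is also at least $\alpha_{\rm ex}$ minus the same sum.
\end{theorem}

In particular, take $\Mcal=[n]$ and $\alpha_m\equiv\alpha$. Then any data-dependent choice of nondecreasing weights has noncoverage at most
\[
\alpha_{\rm ex}+\sum_{i=1}^n\frac{\dtv(R,R^i)}{n+2-i}.
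\]
The baseline $\alpha_{\rm ex}$ is a boundary-crossing probability for P\'olya's urn, of the kind studied by \citet{SGS}. It can be computed in advance, and the levels can be lowered until it meets a desired target.

\subsection{A lower bound for all adaptive methods}

Now let $\Ch_n$ be any method, possibly randomized, that maps the training data and $X_{n+1}$ to a measurable subset of $\R$. Fix a pre-fitted model $\muh$. For a distribution $P$ of $(X,Y)$, let $\quant_\tau(P)$ be the smallest $\tau$-quantile of $|Y-\muh(X)|$.

\begin{definition}\label{def:adaptive}
Let $r_m=\sqrt{\kappa\log(n)/m}$. A method is \emph{$\kappa$-adaptive} if the following holds for every $m\in[n]$ with $r_m<\alpha$. Whenever $Z_1,\dots,Z_{n+1}$ are independent and the points of age at most $m$ have a common distribution $P$,
\[
\PP{\Leb\big(\Ch_n(X_{n+1})\big)\le2\,\quant_{1-\alpha+r_m}(P)}\ge1-1/n .
\]
\end{definition}

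An oracle that knows $m$ and uses that window meets this requirement with $\kappa$ equal to a constant. So $\kappa$ measures the factor in sample size that is lost by not knowing the changepoint. The definition restricts only the size of the set.

\begin{theorem}[The price of adaptivity]\label{thm:minimax}
Let $0<\alpha\le1/2$, $32\le\kappa\le n^{1/4}$, and $8n^{-1/4}\le\eps\le\alpha/6$. Set $q=\lceil8\kappa(\log\kappa)^2/\alpha\rceil$.
\begin{itemize}
\item[(a)] There is a distribution with $\max_i\dtv(Z,Z^i)\le\eps$ under which every $\kappa$-adaptive method has
\[
\textnormal{Coverage gap}\ge\eps\left[\Big(1-\frac1{\log\kappa}\Big)\max\Big\{1,\frac{2\log(\alpha/(6\eps))}{\log q}\Big\}-\frac14\right].
\]
\item[(b)] The guarded window method~\eqref{eqn:guard}, run with the residuals of $\muh$, is $\kappa$-adaptive. Under every distribution with $\max_i\dtv(Z,Z^i)\le\eps$, it has
\[
\textnormal{Coverage gap}\le\eps\left[5+\frac{2\log(\alpha/\eps)}{\log\lfloor\kappa/16\rfloor}\right].
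\]
\end{itemize}
\end{theorem}

For fixed $\alpha$, both $\log q$ and $\log\lfloor\kappa/16\rfloor$ are of order $\log\kappa$, and both are $(1+o(1))\log\kappa$ as $\kappa\to\infty$. This gives~\eqref{eqn:rate} and the leading constant $2$.

The distribution in part (a) is a mixture of product distributions, so its data points are dependent. However, a guarantee of the form~\eqref{eqn:fixed} is ruled out for large $n$ and fixed $\kappa$ even if we ask for it only under independence.

\begin{corollary}\label{cor:linear}
Let $\alpha,\kappa,q$ be as in Theorem~\ref{thm:minimax}, and let $c_1,\dots,c_n\ge0$. Suppose a $\kappa$-adaptive method has coverage gap at most $\sum_ic_i\,\dtv(Z,Z^i)$ whenever the data points are independent. Then
\[
\sum_{i=1}^nc_i\ge\frac{\log(\alpha n^{1/4}/48)}{\log q}.
\]
\end{corollary}

\subsection{Remarks on the theorems}

\paragraph{Sharpness for fixed weights.}
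If $\Wcal=\{w\}$, we may take $b$ to be deterministic. With $d_{n+1}=0$, this gives
\[
V=\max\Big\{\beta\le1:\ \sum_{i=1}^{n+1}\tw_i(\beta-d_i)_+\le\alpha\Big\}.
\]
When all $d_i\le\alpha$, this is $\min\{1,\alpha+\sum_i\tw_id_i\}$. Theorem~\ref{thm:background} is therefore asymptotically sharp for every such $d$ and all weights with $\omega\to0$.

\paragraph{Where the loss comes from.}
If $d=0$, then $V=\alpha$ for every family. So when $\Delta\to0$, selection alone costs nothing in the limit. Swap distances $\eps\to0$ alone also cost nothing, by Theorem~\ref{thm:background}. The examples below show that the two together can cost all of the coverage.

\subsection{Examples}

Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing, with $\psi(0)=1$ and $0<\int\psi<\infty$. The weights with bandwidth $h$ are $w_i=\psi((n+1-i)/h)$. For $p<1$ and $0<\beta\le1$, define
\[
\Lambda(p)=\inf\left\{\int_0^\infty\frac{a(x)}{x}\,\mathsf{d}x\ :\ 0\le a\le1,\ \int a\psi\ge p\int\psi\right\},\qquad
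\Psi(\beta)=\beta\,\Lambda\Big(1-\frac\alpha\beta\Big).
\]
In words, $\Lambda(p)$ is the least logarithmic length of a set of ages that carries a fraction $p$ of the weight. The best set consists of the points where $x\psi(x)$ is largest.

\begin{proposition}[Tuning a bandwidth]\label{prop:kernel}
Fix $\alpha$ and $\psi$. Let $\Wcal$ consist of the weights with bandwidth $h\in\{\ell,\ell+1,\dots,L\}$, where $\ell/\log n$, $L/\ell$, and $n/L$ all tend to infinity. Let $d_i\equiv\eps$, where $\eps\log(L/\ell)\to t\in[0,\infty)$. Then
\[
\Err(\Wcal,d)\to\beta_t:=\max\{\beta\in[\alpha,1]:\Psi(\beta)\le t\}.
\]
\end{proposition}

\paragraph{Sliding windows.}
For $\psi(x)=\One{x\le1}$, the best set is $[1-p,1]$, and so
\[
\Psi(\beta)=\beta\log(\beta/\alpha).
\]
For small $t$ we have $\beta_t=\alpha+t+O(t^2)$, which matches Theorem~\ref{thm:windows} to first order. The limiting worst-case coverage is zero exactly when $t\ge\log(1/\alpha)$.

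\paragraph{Geometric weights.}
Taking $\psi(x)=e^{-x}$ gives $w_i=\rho^{n+1-i}$ with $\rho=e^{-1/h}$. Here
\[
\Lambda(p)=\min\{\log(v/u):0<u\le v,\ e^{-u}-e^{-v}=p\}\qquad(0\le p<1).
\]
Since $\max_x xe^{-x}=1/e$, we have $\beta_t=\alpha+t/e+o(t)$. For small $t$, tuning $\rho$ is thus cheaper than tuning a window length by a factor of $e$. At $\alpha=0.1$, coverage vanishes at $t\approx3.85$, compared with $t\approx2.30$ for windows.

\subsection{Nonsymmetric algorithms}\label{sec:nonsym}

\citet{BCRT} also allow algorithms that depend on the order of the data. Their method draws an index $K$ from $\tw$ and exchanges data points $K$ and $n+1$ before fitting the model. For fixed weights this preserves their guarantee. Theorems~\ref{thm:LP} and~\ref{thm:windows} have no such extension.

\begin{proposition}\label{prop:nonsym}
Fix $\alpha\in(0,1)$. There are i.i.d.\ data, nonsymmetric algorithms, families of windows with $\Delta\to0$, and rules that select a window from the training features, for which the method with the random swap has coverage tending to zero as $n\to\infty$.
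\end{proposition}

\section{Proofs}

This section proves Theorems~\ref{thm:LP}--\ref{thm:minimax} and Corollary~\ref{cor:linear}. The propositions are proved in Appendix~\ref{app}.

\subsection{Background: three facts about swaps}

For $r\in\R^{n+1}$, let $F_w(x;r)=\sum_{i=1}^{n+1}\tw_i\One{r_i\ge x}$. The set $\Ch_n^w$ fails to cover if and only if $F_w(R_{n+1};R)\le\alpha$. The first two facts are the ingredients of the proof of Theorem~\ref{thm:background}. For $a\ge0$,
\begin{equation}\label{eqn:strange}
\sum_{i=1}^{n+1}\tw_i\One{F_w(r_i;r)\le a}\le a,
\end{equation}
as we see by evaluating $F_w$ at the smallest $r_i$ that is counted. Also,
\begin{equation}\label{eqn:swap}
F_w(x;r^i)-F_w(x;r)=(\tw_{n+1}-\tw_i)\big(\One{r_i\ge x}-\One{r_{n+1}\ge x}\big).
\end{equation}
This difference is at most $\tw_{n+1}$ in absolute value, and it is nonnegative at $x=r_i$.

The third fact is used in our constructions. Suppose the data points are independent, with $Z_i\sim(1-p)P'+pP''$ and $Z_{n+1}\sim(1-p')P'+p'P''$. The total variation distance between the pair of mixture labels and its swapped version is $|p(1-p')-p'(1-p)|$. Therefore
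\begin{equation}\label{eqn:bernoulli}
\dtv(Z,Z^i)\le|p-p'|.
\end{equation}
For a mixture of such joint distributions, $\dtv(Z,Z^i)$ is at most the average of these bounds, by convexity.

\subsection{Proof of Theorem~\ref{thm:LP}}

\paragraph{A stable substitute for the selection rule.}
Let $T_w(a;r)=\{x\in\R:F_w(x;r)\le a\}$. These sets increase with $a$. Each is an upper set of $\R$, so any two of them are nested. By~\eqref{eqn:swap},
\begin{equation}\label{eqn:sandwich}
T_w(a-\omega;r)\subseteq T_w(a;r^i)\subseteq T_w(a+\omega;r).
\end{equation}
Put $s=\alpha\Delta$, and define
\[
u_w(r)=\inf\big\{u\ge0:\ T_v(\alpha+s-u;r)\subseteq T_w(\alpha+s+u;r)\textnormal{ for all }v\in\Wcal\big\}.
\]
The condition in braces holds for large $u$ and is preserved when $u$ increases. Since the sets are nested, $\min_wu_w(r)=0$. By~\eqref{eqn:sandwich}, $|u_w(r^i)-u_w(r)|\le\omega$. Define a distribution on $\Wcal$ by $\pi_w(r)\propto\exp(-\Delta u_w(r)/\omega)$. Then
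\begin{equation}\label{eqn:stable}
\pi_w(r^i)\le e^{2\Delta}\pi_w(r),\qquad
\sum_{w:\,u_w(r)\ge s}\pi_w(r)\le|\Wcal|e^{-\alpha\Delta^2/\omega}=\omega .
\end{equation}

Let $I_{w,i}(r)=\One{r_i\in T_w(\alpha+2s;r)}$. Given $R$, draw $W$ from $\pi(R)$. If $u_W(R)<s$, then $T_v(\alpha;R)\subseteq T_W(\alpha+2s;R)$ for every $v\in\Wcal$. Hence
\begin{equation}\label{eqn:reduce}
\PP{Y_{n+1}\notin\Ch^\Wcal_n(X_{n+1})}\le\EE{I_{W,n+1}(R)}+\omega .
\end{equation}

\paragraph{The upper bound.}
We now build a feasible pair for~\eqref{eqn:LP}. For $i\in[n+1]$, let
\[
\beta_i(w)=\EE{I_{w,i}(R)\mid W=w},\qquad b_i=\min\{\beta_{n+1}(W),\,e^{2\Delta}\beta_i(W)\}.
\]
Then $b_i\le b_{n+1}=\beta_{n+1}(W)$. By~\eqref{eqn:strange},
\[
\sum_{i=1}^{n+1}\tilde W_ib_i\le e^{2\Delta}(\alpha+2s)\le e^{4\Delta}\alpha .
\]
Fix $i\in[n]$, let $\Wcal_i=\{w:\beta_{n+1}(w)>e^{2\Delta}\beta_i(w)\}$, and let
\[
f(r)=\sum_{w\in\Wcal_i}\pi_w(r)I_{w,n+1}(r)\in[0,1].
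\]
By~\eqref{eqn:swap} at $x=r_i$, we have $I_{w,n+1}(r^i)\le I_{w,i}(r)$. Together with~\eqref{eqn:stable}, this gives $f(r^i)\le e^{2\Delta}\sum_{w\in\Wcal_i}\pi_w(r)I_{w,i}(r)$. Therefore
\[
\EE{b_{n+1}-b_i}=\EE{f(R)}-e^{2\Delta}\,\EE{\sum_{w\in\Wcal_i}\pi_w(R)I_{w,i}(R)}\le\EE{f(R)}-\EE{f(R^i)}\le d_i .
\]
It follows that $(W,e^{-4\Delta}b)$ satisfies~\eqref{eqn:LP}. Thus $\EE{I_{W,n+1}(R)}=\EE{b_{n+1}}\le e^{4\Delta}V$, and~\eqref{eqn:reduce} gives the upper bound.

\paragraph{The lower bound.}
We may assume $\Delta<1/3$. Let $(w,b)$ satisfy~\eqref{eqn:LP}. Take constant features and $\muh\equiv0$. Given $(w,b)$, draw $Y_i\sim\textnormal{Bernoulli}((1-2\Delta)b_i)$ independently for $i\in[n+1]$. By~\eqref{eqn:bernoulli}, $\dtv(Z,Z^i)\le d_i$.

Given $(w,b)$, the sum $\sum_{i\le n}\tw_iY_i$ has terms in $[0,\omega]$, mean at most $(1-2\Delta)\alpha$, and variance at most $\omega\alpha$. Note that $\omega\le\omega\log(1/\omega)\le\alpha\Delta^2$. By Bernstein's inequality, with conditional probability at least $1-\omega$,
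\begin{align*}
\tw_{n+1}+\sum_{i=1}^n\tw_iY_i&\le\omega+(1-2\Delta)\alpha+\sqrt{2\omega\alpha\log(1/\omega)}+\tfrac23\omega\log(1/\omega)\\
&\le\alpha\big(1-2\Delta+\sqrt2\,\Delta+\tfrac53\Delta^2\big)\le\alpha .
\end{align*}
On this event $1\notin\Ch^w_n(X_{n+1})$, and the event is conditionally independent of $Y_{n+1}$. The noncoverage of $\Ch_n^\Wcal$ is therefore at least
\[
(1-\omega)(1-2\Delta)\,\EE{b_{n+1}}\ge(1-3\Delta)\,\EE{b_{n+1}}.
\]
Taking the supremum over $(w,b)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:windows}}

We will write the noncoverage indicator as $\alpha_{\rm ex}$ plus a sum of bounded functions, each of which changes sign under a single swap.

First, break ties with i.i.d.\ uniform variables and replace the residuals by their ranks. This can only lower the p-values, and it cannot increase the swap distances. So we may assume that the entries of $R$ are distinct.

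In this proof only, we list the entries by age. Coordinate $1$ is the test point, and coordinate $k$ has age $k-1$. Let $a_1<\dots<a_S$ be the numbers $m+1$ for $m\in\Mcal$, and let $a_0=1$. Window $s$ \emph{rejects} the vector $r$ if $\#\{k\le a_s:r_k\ge r_1\}\le t_s$, where $t_s$ is $a_s$ times the level of that window. Write $r^{ik}$ for $r$ with coordinates $i$ and $k$ exchanged.

Let $\phi(r)$ indicate that some window rejects, and let $\phi_s(r)$ be the average of $\phi$ over all permutations of the first $a_s$ coordinates. Then $\phi_0=\phi$ and $\phi_S=\alpha_{\rm ex}$. We study the differences $\phi_{s-1}-\phi_s$.

\paragraph{Step 1: reduction to a hypergeometric variable.}
Fix $s\in[S]$, and write $a=a_{s-1}$ and $b=a_s$. Define
\[
T=\big\{x:\#\{k\le a_{s'}:r_k\ge x\}\le t_{s'}\textnormal{ for some }s'\ge s\big\},
\]
along with $\tau=\#\{k\le b:r_k\in T\}$ and $J(r)=\#\{k\le a:r_k\in T\}$. The set $T$ is an upper set. Neither $T$ nor $\tau$ changes when we permute the first $b$ coordinates.

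Permute the first $a$ coordinates uniformly at random, and suppose the $j$th largest of them lands in position $1$. One of the windows $s'\ge s$ then rejects if and only if $j\le J(r)$. Rejection by a window $s'<s$ depends only on the relative order of the first $a$ coordinates, so it has a conditional probability $\nu_j$ that does not depend on $r$. Hence
\[
\phi_{s-1}(r)=h(J(r)),\qquad\textnormal{where}\quad h(j)=\frac1a\Big(j+\sum_{l=j+1}^a\nu_l\Big).
\]
The increments of $h$ lie in $[0,1/a]$. Averaging over permutations of the first $b$ coordinates gives $\phi_s(r)=\EE{h(H)}$, where $H$ counts the marked items in $a$ draws without replacement from $b$ items, $\tau$ of which are marked.

\paragraph{Step 2: the Stein equation.}
Suppose $J(r)=j$. Among the swaps $r\mapsto r^{ik}$ with $i\le a<k\le b$, exactly $\lambda_j=(a-j)(\tau-j)$ increase $J$ by one, and exactly $\mu_j=j(b-a-\tau+j)$ decrease it by one. The birth--death chain with these rates is irreducible on the support of $H$, and its stationary distribution is that of $H$. So there is a function $u_\tau$ on this support whose increments $v_j=u_\tau(j+1)-u_\tau(j)$ satisfy
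\begin{equation}\label{eqn:stein}
h(j)-\EE{h(H)}=\mu_jv_{j-1}-\lambda_jv_j .
\end{equation}
At the ends of the support, the undefined increments have coefficient zero. Since $\mu_j-\lambda_j=bj-a\tau$, subtracting consecutive equations gives
\[
h(j+1)-h(j)=b\,v_j+\lambda_{j+1}(v_j-v_{j+1})+\mu_j(v_j-v_{j-1}).
\]
Evaluating this where $v_j$ is largest, and then where it is smallest, shows that
\begin{equation}\label{eqn:increments}
0\le v_j\le\frac1{ab}\quad\textnormal{for all }j.
\end{equation}
With $u(r)=u_\tau(J(r))$, equation~\eqref{eqn:stein} reads
\begin{equation}\label{eqn:generator}
\phi_{s-1}(r)-\phi_s(r)=\sum_{i\le a}\ \sum_{a<k\le b}\big[u(r)-u(r^{ik})\big].
\end{equation}

\paragraph{Step 3: passing each swap through the test point.}
Say that $f$ is \emph{$k$-odd of size $c$} if, for all $r$,
\[
f(r^{1k})=-f(r)\quad\textnormal{and}\quad0\le\mathrm{sign}(r_1-r_k)\cdot f(r)\le c .
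\]
Sizes add when such functions are summed. Split each term of~\eqref{eqn:generator} as
\[
u(r)-u(r^{ik})=\big[u(r)-u(r^{1k})\big]-\big[u(r^{ik})-u(r^{1k})\big],
\]
and note that $J(r^{ik})=J(r)-\One{r_i\in T}+\One{r_k\in T}$.

In the first bracket, the two values of $J$ differ by $\One{r_1\in T}-\One{r_k\in T}$. Since $T$ is an upper set,~\eqref{eqn:increments} shows that this bracket is $k$-odd of size $1/(ab)$. The second bracket vanishes if $i=1$. If $i>1$, its two values of $J$ differ by $\One{r_1\in T}-\One{r_i\in T}$, and they trade places when $r_1$ and $r_i$ are exchanged. So the second bracket is $i$-odd of size $1/(ab)$.

Now sum~\eqref{eqn:generator} over $s$, and collect the terms that belong to a coordinate $k$ with $a_{s-1}<k\le a_s$. First brackets arise only at stage $s$, and there are $a_{s-1}$ of them. Their sum $f_k^+$ is $k$-odd of size $1/a_s$. Second brackets arise at each stage $s'>s$, and there are $a_{s'}-a_{s'-1}$ of them. Their sum $f_k^-$ is $k$-odd of size
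\[
\sum_{s'>s}\Big(\frac1{a_{s'-1}}-\frac1{a_{s'}}\Big)\le\frac1{a_s}.
\]
We have shown that
\[
\phi-\alpha_{\rm ex}=\sum_{k=2}^{a_S}f_k,\qquad f_k=f_k^+-f_k^- .
\]
Because $f_k^+$ and $f_k^-$ have the same sign, $|f_k|\le1/a_s$. Since $f_k(r^{1k})=-f_k(r)$,
\[
\big|\EE{f_k(R)}\big|=\tfrac12\big|\EE{f_k(R)}-\EE{f_k(R^{1k})}\big|\le\frac{\dtv(R,R^{1k})}{a_s}.
\]
Finally, $1/a_s$ is the coefficient $w_i^*$ of the data point with age $k-1$. Summing over $k$ proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:linear}}

The range of $\eps$ forces $n\ge96^4$. In particular $\log n\le n^{1/4}$, and so $r_n\le n^{-1/4}<\alpha$.

\paragraph{Part (a): the scales.}
The idea is to make the residuals slightly smaller on a block of ages that ends at $m$. If few points are more recent than this block, an adaptive method must behave as if there had been a changepoint at age $m$, and so it undercovers. Each of many disjoint blocks contributes nearly $\eps$ to the gap.

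Let $A=\log\kappa>3$, and define
\[
m_0=0,\qquad m_s=q^{s-1}\left\lceil\frac{4A^2\kappa\log n}{\alpha^2}\right\rceil,\qquad\delta_s=A\,r_{m_s}\qquad(s\ge1).
\]
Then $\delta_1\in[\alpha/3,\alpha/2]$ and $\delta_s=\delta_1q^{-(s-1)/2}$. Let $S$ be the largest $s$ with $\delta_s\ge2\eps$, so that
\begin{equation}\label{eqn:S}
S\ge\max\Big\{1,\frac{2\log(\alpha/(6\eps))}{\log q}\Big\}.
\end{equation}
All of these scales fit in the sample. Indeed, since $(\log n)^3\le87n^{1/4}$,
\[
m_S\le\frac{A^2\kappa\log n}{4\eps^2}\le\frac{(\log n)^3n^{3/4}}{4096}\le n .
\]

\paragraph{Part (a): one scale.}
Take all features equal to one value $x_0$, and shift the responses so that $\muh(x_0)=0$. Let $P_0$ be uniform on $[-1,1]$. For $s\in[S]$, put
\[
\theta_s=\alpha+\delta_s-r_{m_s}=\alpha+(1-1/A)\delta_s\le3/4 .
\]
The region $\{1-\theta_s<|y|\le1\}$ has mass $\theta_s$ under $P_0$. Let $P_s$ give this region mass $\alpha-r_{m_s}=\theta_s-\delta_s$, and let $P_s$ be uniform on the region and on its complement in $[-1,1]$. Then
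\[
\quant_{1-\alpha+r_{m_s}}(P_s)=1-\theta_s,\qquad
\chi^2(P_0\,\|\,P_s)=\frac{\delta_s^2}{(\alpha-r_{m_s})(1-\alpha+r_{m_s})}\le\frac{4\delta_s^2}\alpha .
\]

Consider two product distributions. Under $\mathbb{P}_s$, the responses with ages in $(m_{s-1},m_s]$ are drawn from $P_s$, and all others, including the test response, are drawn from $P_0$. Under $\mathbb{P}_s'$, all responses of age at most $m_s$ are drawn from $P_s$, and the older ones from $P_0$. Let $B$ be the event that $\Leb(\Ch_n(x_0))>2(1-\theta_s)$. Adaptivity gives $\mathbb{P}_s'(B)\le1/n$.

The event $B$ depends only on the training data and the method's own randomness. The two distributions differ in $m_{s-1}\le m_s/q$ training points, and
\[
m_{s-1}\cdot\frac{4\delta_s^2}{\alpha}\le\frac{4A^2\kappa\log n}{\alpha q}\le\frac{\log n}2 .
\]
By the Cauchy--Schwarz inequality,
\[
\mathbb{P}_s(B)\le\Big[\mathbb{P}'_s(B)\cdot\big(1+\chi^2(P_0\,\|\,P_s)\big)^{m_{s-1}}\Big]^{1/2}\le n^{-1/4}.
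\]
Under $\mathbb{P}_s$ the test response is uniform on $[-1,1]$ and independent of the prediction set. Therefore
\begin{equation}\label{eqn:onescale}
\mathbb{P}_s\{Y_{n+1}\notin\Ch_n(x_0)\}\ge\theta_s(1-n^{-1/4})\ge\alpha+(1-1/A)\delta_s-n^{-1/4}.
\end{equation}
By~\eqref{eqn:bernoulli}, the swap distances under $\mathbb{P}_s$ are at most $\delta_s$ for ages in $(m_{s-1},m_s]$. They are zero for all other ages.

\paragraph{Part (a): mixing the scales.}
Let $\mathbb{P}_0$ make all responses i.i.d.\ from $P_0$. Adaptivity with $m=n$ shows that the noncoverage under $\mathbb{P}_0$ is at least $(\alpha-r_n)(1-1/n)\ge\alpha-2n^{-1/4}$.

Draw the data from $\mathbb{P}_s$ with probability $\eps/\delta_s$ for each $s\in[S]$, and from $\mathbb{P}_0$ otherwise. This is possible because
\[
\sum_{s=1}^S\frac{\eps}{\delta_s}\le\frac{1/2}{1-q^{-1/2}}\le1 .
\]
The blocks of ages are disjoint, so every swap distance of the mixture is at most $\eps$. By~\eqref{eqn:onescale}, the coverage gap is at least
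\[
(1-1/A)S\eps-2n^{-1/4}\ge\eps\big[(1-1/A)S-\tfrac14\big].
\]
Together with~\eqref{eqn:S}, this proves part (a).

\paragraph{Corollary~\ref{cor:linear}.}
We may assume $\alpha n^{1/4}\ge48$, since otherwise the bound is negative. Use the construction above with $\eps=8n^{-1/4}$, so that $n^{-1/4}\le\delta_s/16$ for $s\in[S]$. By~\eqref{eqn:onescale}, the gap under the product distribution $\mathbb{P}_s$ is at least $\delta_s/2$. The coefficients $c_i$ in block $s$ must therefore sum to at least $1/2$. Summing over the blocks and applying~\eqref{eqn:S} gives the claim.

\paragraph{Part (b): adaptivity.}
Suppose the training points of age at most $m$ are i.i.d.\ from $P$. Let
\[
F(y)=P\big\{|Y-\muh(X)|\ge|y-\muh(X_{n+1})|\big\},
\]
where $X_{n+1}$ is held fixed. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Massart} states that the empirical distribution function of $k$ i.i.d.\ variables is uniformly within $x$ of the true one, except with probability at most $2e^{-2kx^2}$. Apply it with $x=\sqrt{1.5\log(n)/k}$ to the window of each length $k\le m$. Including the test point changes the empirical fraction by at most $1/(k+1)\le\frac12\sqrt{\log(n)/k}$. So with probability at least $1-2/n^2\ge1-1/n$,
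\begin{equation}\label{eqn:DKW}
|p_k(y)-F(y)|\le\gamma_k\quad\textnormal{for all }k\le m\textnormal{ and all }y .
\end{equation}

Let $k$ be the largest element of $\Gcal$ with $k\le m$. Then $m<gk$, and so $2\gamma_k\le r_m$. On the event~\eqref{eqn:DKW}, any $y$ with $F(y)\le\alpha-r_m$ satisfies~\eqref{eqn:guard} with window $k$, and is excluded. Every $y$ with $|y-\muh(X_{n+1})|>\quant_{1-\alpha+r_m}(P)$ is of this kind. Hence the method is $\kappa$-adaptive.

\paragraph{Part (b): coverage.}
Let $m_*$ be the smallest power of $g$ with $\gamma_{m_*}\le\eps$. Then $m_*\le4g\log(n)/\eps^2\le n$, so $m_*\in\Gcal$. If $y$ is excluded through a window $m\ge m_*$, then~\eqref{eqn:guard} gives $p_{m_*}(y)\le\alpha+\gamma_{m_*}$. If $y$ is excluded through a window $m<m_*$, then $0<p_m(y)\le\alpha-\gamma_m$, and so $\eps<\gamma_m<\alpha$. The guarded set therefore contains the set~\eqref{eqn:windows} with
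\[
\Mcal=\{m\in\Gcal:\eps<\gamma_m<\alpha\}\cup\{m_*\},\qquad
\alpha_m=\begin{cases}\alpha-\gamma_m,&m<m_*,\\ \alpha+\gamma_m,&m=m_*.\end{cases}
\]

We apply Theorem~\ref{thm:windows} to this set. For i.i.d.\ uniform residuals, $F(Y_{n+1})$ is uniform, and on the event~\eqref{eqn:DKW} with $m=n$, noncoverage requires $F(Y_{n+1})\le\alpha+2\gamma_{m_*}$. Thus $\alpha_{\rm ex}\le\alpha+2\eps+1/n\le\alpha+3\eps$. Moreover,
\[
\sum_{i=1}^nw_i^*\le|\Mcal|\le2+\frac{2\log(\alpha/\eps)}{\log g},
\]
because consecutive values of $\gamma_m$ on $\Gcal$ have ratio $\sqrt g$. Substituting these two bounds into Theorem~\ref{thm:windows} proves part (b). \qed

\section{Discussion}

The guarantee of \citet{BCRT} spreads one unit of sensitivity over the training points. Our results show that an adaptive method needs roughly one such unit for each time scale to which it responds. Reporting the shortest interval uses all scales at once, and can lose all coverage under swap distances of order $1/\log n$. Checking long windows against recent data leaves only about $\log(1/\eps)$ scales in play, and in the range of Theorem~\ref{thm:minimax} no equally adaptive method can improve on this order.

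Several questions remain. Theorem~\ref{thm:minimax} gives the leading constant only as $\kappa\to\infty$, and we have not tried to optimize the restriction $\eps\ge8n^{-1/4}$. Definition~\ref{def:adaptive} asks for confidence $1-1/n$, and weaker notions of adaptivity may cost less. Finally, in view of Proposition~\ref{prop:nonsym}, it would be useful to know which nonsymmetric algorithms can safely be combined with data-dependent weights.

\appendix

\section{Additional proofs and calculations}\label{app}

\subsection{Proof of Proposition~\ref{prop:envelope}}

Any pair satisfying~\eqref{eqn:LP} has
\[
b_{n+1}=\sum_{i=1}^{n+1}\tw_ib_i+\sum_{i=1}^n\tw_i(b_{n+1}-b_i)\le\alpha+\sum_{i=1}^nw_i^*(b_{n+1}-b_i).
\]
Taking expectations gives the upper bound.

For equality, partition $[n]$ into sets $A_w$, $w\in\Wcal$, such that $\tw_i=w_i^*$ for $i\in A_w$. Draw $w$ uniformly from $\Wcal$, and set
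\[
b_{n+1}=\alpha+|\Wcal|\sum_{i\in A_w}\tw_id_i,\qquad b_i=b_{n+1}-|\Wcal|\,d_i\One{i\in A_w}.
\]
The assumption on $d$ ensures that $b\in[0,1]^{n+1}$. The conditions~\eqref{eqn:LP} hold, and $\EE{b_{n+1}}=\alpha+\sum_iw_i^*d_i$. \qed

\subsection{Proof of Proposition~\ref{prop:kernel}}

In this proof we index $w$ and $b$ by age, so that index $0$ is the test point. By monotonicity of $\psi$,
\begin{equation}\label{eqn:riemann}
\sum_{j=0}^n\psi(j/h)=(1+o(1))\,h\int\psi\quad\textnormal{uniformly over }\ell\le h\le L .
\end{equation}
Hence $\omega=O(1/\ell)$ and $\Delta^2=O(\log(n)/\ell)\to0$. By Theorem~\ref{thm:LP}, it suffices to show that $V\to\beta_t$.

The function $\Lambda$ is finite, nondecreasing, and convex on $(-\infty,1)$, and it vanishes for $p\le0$. It is therefore continuous, and uniformly continuous on $(-\infty,1-\alpha]$. Also $\Lambda(p)\ge p$, since $x\psi(x)\le\int\psi$. The function $\Psi$, with $\Psi(0)=0$, is the perspective of $\Lambda$ composed with an affine map. So $\Psi$ is convex and continuous on $[0,1]$, zero on $[0,\alpha]$, and strictly increasing on $[\alpha,1]$.

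\paragraph{Upper bound.}
Fix $\eta\in(0,1)$, and take $n$ large enough that $\eta\ell\ge2$ and $L/\eta\le n$. Consider a pair satisfying~\eqref{eqn:LP}, with random bandwidth $h$. When $b_0>0$, let $a_j=1-b_j/b_0$, so that $\sum_j\tw_ja_j\ge1-\alpha/b_0$. Define $a(x)=a_j$ on $((j-1)/h,j/h]$ for each $j\in(\eta h,h/\eta]$, and $a(x)=0$ elsewhere.

The ages outside $(\eta h,h/\eta]$ have total normalized weight at most $\zeta(\eta)+o(1)$, where $\zeta(\eta)=(\eta+\int_{1/\eta}^\infty\psi)/\int\psi$. By monotonicity of $\psi$ and~\eqref{eqn:riemann},
\[
\frac{\int a\psi}{\int\psi}\ge1-\frac{\alpha}{b_0}-\zeta(\eta)-o(1).
\]
By uniform continuity of $\Lambda$, it follows that
\[
\sum_{\eta\ell<j\le L/\eta}(b_0-b_j)\log\frac j{j-1}\ \ge\ b_0\int\frac{a(x)}x\,\mathsf{d}x\ \ge\ \Psi(b_0)-\zeta'(\eta)-o(1),
\]
where $\zeta'(\eta)\to0$ as $\eta\to0$, and the error terms do not depend on the pair. The inequality between the outer terms is trivial when $b_0=0$.

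The left side has expectation at most $\eps(\log(L/\ell)+O_\eta(1))=t+o(1)$, since $\eps\to0$. Jensen's inequality gives $\Psi(V)\le t+\zeta'(\eta)+o(1)$. Letting $n\to\infty$ and then $\eta\to0$, we obtain $\limsup V\le\beta_t$.

\paragraph{Lower bound.}
We always have $V\ge\alpha$, by taking $b_j\equiv\alpha$. Let $\alpha<\beta<\beta_t$, so that $\Psi(\beta)<t$. By continuity of $\Lambda$ and approximation in $L^1$, there is a continuous function $a$ with values in $[0,1]$ and compact support in $(0,\infty)$ such that
\[
\frac{\int a\psi}{\int\psi}>1-\frac\alpha\beta,\qquad\beta\int\frac{a(x)}x\,\mathsf{d}x<t .
\]
Draw $\log H$ uniformly from $[\log\ell,\log L]$, use bandwidth $\lfloor H\rfloor$, and set $b_j=\beta(1-a(j/H))$. Then $b_0=\beta$. The Riemann sums $\sum_j\tw_ja(j/H)$ converge to $\int a\psi/\int\psi$ uniformly in $H$, so $\sum_j\tw_jb_j\le\alpha$ for large $n$. Also, for large $n$ and every $j\ge1$,
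\[
\EE{b_0-b_j}=\beta\,\EE{a(j/H)}\le\frac\beta{\log(L/\ell)}\int\frac{a(x)}x\,\mathsf{d}x\le\eps .
\]
Thus $V\ge\beta$ for large $n$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:nonsym}}

We again index by age, and write $\langle x\rangle$ for the fractional part of $x$. Let the features be i.i.d.\ uniform on $[0,1)$, and let all responses be $0$. Let $D$ be the largest integer with $D^D\le n$. We use the windows of lengths $D^s$ for $s\in[D]$, so that $\Delta^2=O(\log(D)/D)\to0$. Let $I_s=\{D^{s-1}+1,\dots,D^s\}$.

Given ordered features $x_0,\dots,x_n$, the algorithm sets $\muh(x_j)=1$ if, for some $s$,
\[
j\in I_s\quad\textnormal{and}\quad\Big\langle x_0-x_j+\sum_{k\in I_s}x_k\Big\rangle<\alpha/2 .
\]
It sets $\muh=0$ everywhere else. The features are almost surely distinct, so this condition determines which residuals equal one.

The variables $H_s=\langle\sum_{k\in I_s}X_k\rangle$ are i.i.d.\ uniform and depend only on the training features. Select the first $s$ with $H_s<\alpha/2$, or $s=1$ if there is none. The latter case has probability $(1-\alpha/2)^D\to0$. The swap index $K$ is then uniform on $\{0,\dots,D^s\}$, and lies in $I_s$ with probability at least $1-2/D$.

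Suppose that $H_s<\alpha/2$ and $K\in I_s$. The swap leaves $x_0+\sum_{k\in I_s}x_k$ unchanged. So after the swap, the point in position $j\in I_s$ has residual one if and only if $\langle H_s+X_0-x_j\rangle<\alpha/2$. This holds for the test point, since $x_K=X_0$. Any other point of $I_s$ with residual one has its feature in a single arc of length $\alpha/2$ on the circle $\R/\mathbb{Z}$.

Each block has at least $D-1$ points. By the DKW inequality, with probability at least $1-2De^{-2(D-1)(\alpha/8)^2}\to1$, no such arc contains more than a fraction $3\alpha/4$ of the features of any block. The points with residual one then have total normalized weight at most $3\alpha/4+3/D$. For large $n$ this is at most $\alpha$, and the true response is excluded. \qed

\end{document}
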